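# A cube-root law for pure equilibria of multiagent ski-rental with imperfect attendance predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent ski-rental, $n$ selfish agents rent a resource daily or pledge towards a group license of price $B$. Its equilibria have so far been analyzed for agents that predict the others exactly. We let the agents share a *forecast*, which confines the number of other active agents on each day to a known interval of width at most $\eta$. A strategy profile is measured by its worst ratio to the social optimum on inputs that fit the forecast.

For deterministic nonadaptive algorithms and $B\ge(10n)^4$, we prove that equilibria exist and determine the price of stability of each forecast within a constant factor. Its largest value over forecasts of error $\eta$ is $\eta^{1/3}+O(1)$, with or without untrusted self-predictions. For agents who commit to a common algorithm, the corresponding value is $\sqrt{\ln(\eta+1)}+O(1)$.

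## 1 Introduction

Colleagues who each pay for a software subscription may be better off pooling their money for a site license. None of them knows how long they will need the software. Nor do they know how many of the others will still be around when the money is collected. A head count can be forecast, but only with a margin of error, and a collection that falls one contributor short buys nothing.

Istrate, Bonchiş and Bogdan [1, 2] modeled such situations by a multiagent version of ski-rental [13]. It is an online game in the sense of Engelberg and Naor [3]: each agent minimizes its own competitive ratio. In [1] they characterized its equilibria and introduced *equilibria with predictions*, based on the consistency and robustness of [4, 5].

Their equilibrium analysis assumes that every agent knows what the others will pledge. At the opposite extreme, where those pledges are arbitrary, the best deterministic ratio is $B+1$ [2]. Both papers name the missing intermediate regime as a main limitation, and [1] asks for an equilibrium notion that tolerates errors about the other agents.

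**Contributions.** At an equilibrium the agents know each other's programs. What they can get wrong is who is still there to run them. We therefore measure the error $\eta$ of the others' predictor in numbers of active agents, and ask:

> (1) Do equilibria survive such errors, and how efficient is the best one?
>
> (2) How much of the loss is due to ignorance, and how much to selfishness?

As in [1, 2], algorithms are deterministic and nonadaptive. We assume that $B\ge(10n)^4$, and that the agents share an interval forecast which allows at least one other agent to last two days. All ratios are worst cases over inputs that fit the forecast. Our answers to the first question are the following.

> - Every such forecast admits an exact pure equilibrium. Its price of stability is given, within a constant factor, by an explicit formula (Theorem 1).
> - The worst price of stability at error $\eta$ lies between $\eta^{1/3}-4$ and $\eta^{1/3}+9$, independently of $n$ (Theorem 2). Untrusted self-predictions do not change this. In particular, when nothing is known about departures the price of stability is $n^{1/3}+O(1)$.

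The second question leads to two other topics raised in [1], Kantian behavior and tradeoffs between equilibrium parameters.

> - Agents who commit to a common algorithm for the good of the group achieve $\sqrt{\ln(\eta+1)}+O(1)$, and this is optimal for the worst forecast (Theorem 3). The polynomial loss is thus caused by selfishness.
> - Suppose the forecast says only that at most $\eta$ others are active. Then any profile with social ratio $s$, in equilibrium or not, leaves some agent with competitive ratio $\Omega(\eta/s^2+\sqrt{\eta/s})$. This is tight, up to constant factors in both ratios, for $s$ between the Kantian value and $\eta$ (Theorem 4).

The closest work besides [1, 2] is that of Wang et al. [6]. They allow departures in a different multiagent ski-rental model, where agents see who has left and split a group pass equally. Pledging with refunds is the subscription game of public economics [8], which has been studied under Bayesian uncertainty about the threshold [9]. Equilibria of agents who minimize worst-case regret over the others' types go back to Hyafil and Boutilier [10]. Interval predictions for a single agent appear in [7].

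**Broader impact.** Our lower bounds come from *near misses*. Sharing a cost among many unreliable agents creates scenarios in which a small extra pledge would have secured the purchase. Such scenarios dominate an agent's competitive ratio, and its attempts to insure against them make the group buy too eagerly. This effect is absent when the others are predicted exactly.

**Outline.** Sections 2 and 3 set up the model. Sections 4 and 5 treat the price of stability, Section 6 Kantian behavior, and Section 7 tradeoffs. The main text gives the ideas of the proofs. **Complete proofs, which use no outside results, are in the Appendix.**

## 2 Preliminaries

Competitive ratios have no additive term. We set $0/0=1$ and $x/0=\infty$ for $x>0$, and write $H_q=1+\frac12+\dots+\frac1q$.

Fix a profile $W$ of algorithms, one per agent. The *robustness* $\lambda_i$ of agent $i$ is its worst ratio to its own offline optimum. Its *consistency* $\mu_i\le\lambda_i$ is the worst such ratio when its self-prediction is correct. We use two solution concepts from [1].

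- A profile is a **strict equilibrium with predictions** if no agent can, by changing its algorithm, lower one of $\lambda_i,\mu_i$ without raising the other.
- A profile of algorithms that ignore self-predictions is a **competitive ratio equilibrium** if no agent can lower $\lambda_i$ by switching to another such algorithm.

We call a profile **stable** if it is of either kind. Our lower bounds hold for all stable profiles, and the equilibria we construct are of both kinds at once.

## 3 The Multiagent Ski-Rental Problem with Attendance Forecasts

Throughout, $n\ge2$ and $B\ge(10n)^4$ are integers.

**Definition 1 (Multiagent ski-rental, after [1, 2]).** An input is a vector $T\in\{0,1,\dots,\infty\}^n$. Agent $i$ is active on the days $1\le t\le T_i$, and privately receives a self-prediction $\widehat T_i\in\{0,1,\dots,\infty\}$. Its algorithm specifies a pledge $f_i(t,\widehat T_i)\in\{0,\dots,B\}$ for each day. The algorithm is *predictionless* if it ignores $\widehat T_i$.

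The license is bought on the first day $\tau$, if any, on which the active agents pledge at least $B$ in total. An agent active on that day pays $\tau-1$ in rent, plus its pledge for day $\tau$. Any other agent pays $T_i$ in rent.

For a fixed agent $i$, let $p_t$ be the amount (possibly zero) by which the other active agents fall short of $B$ on day $t$. Put $P_t=t-1+p_t$. The offline optimum of the agent is
$$OPT_i=\min\{T_i,\ \min_t P_t\}.$$

**Definition 2 (Forecast).** A *forecast* is a pair $L\le U$ of nonincreasing functions from days to $\{0,\dots,n-1\}$, with $U(2)\ge1$. Its *error* is $\eta=\max_t(U(t)-L(t))$. An input is *plausible for $i$* if
$$L(t)\le|\{j\ne i:T_j\ge t\}|\le U(t)\quad\text{for all }t,$$
and *plausible* if it is plausible for some agent.

Algorithms may depend on the forecast. The robustness $\lambda_i$ is the supremum of $cost_i/OPT_i$ over inputs plausible for $i$ and over all self-predictions. The consistency $\mu_i$ is the same supremum restricted to $\widehat T_i=T_i$.

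The forecast $L=U=n-1$ gives the setting analyzed in [1], where the others' pledges are known. The forecast $L=0$, $U=n-1$ allows every input.

**Example 1.** Let $n$ divide $B$, and let everyone pledge $B/n$ on day $B$ and nothing on other days. For $L=U=n-1$ this is one of the equilibria of [1]. For $L=n-2$, $U=n-1$ every agent has infinite robustness, since after one early departure the license is never bought.

**Definition 3.** The *social ratio* of a profile is
$$S(W)=\sup\frac{\sum_i cost_i}{\min(B,\sum_iT_i)},$$
taken over plausible inputs and all self-predictions. Following [11], the *price of stability* $PoS(L,U)$ is the infimum of $S(W)$ over stable profiles.

## 4 Equilibria with Forecasts: Existence and Efficiency

Two numbers summarize a forecast. The first is the demand that it guarantees, and the second measures how large a crowd it permits early on:
$$\Lambda=\sum_{t\ge1}L(t),\qquad \sigma=\min\Big\{x\in\mathbb Z_{\ge1}:\sum_{t\le B/x^2}U(t)\le xB\Big\}.$$
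Note that $\sigma\le n-1$. Let $\Phi=\min(\sigma,\,1+B/\Lambda)$.

**Theorem 1.** *Let $B\ge(10n)^4$. For every forecast:*

*(a) Some predictionless profile with $S(W)\le\Phi+7$ is both a competitive ratio equilibrium and a strict equilibrium with predictions.*

*(b) Every stable profile has $S(W)\ge\Phi/8$.*

**Highlights of Proof Ideas.** For (b), let $s=S(W)$, let $r$ be the first day on which a purchase is possible, and suppose that little demand is guaranteed. A group that buys on day $r$ needs $\Omega(B/(sr))$ members, or the purchase could be too wasteful. So its small pledges are $O(sr)$.

By removing members one at a time, the adversary makes some agent miss the license by $O(sr)$ dollars, and then abandons it. If $r\ll B/s^2$, this agent gains by pledging more or by buying alone sooner. Hence $r=\Omega(B/s^2)$, and the whole crowd rents until then.

For (a), take $k\approx\sigma$. Near day $B/k^2$ the agents start, one per day, to pledge about $B/k$ each. Entering one at a time prevents overpayment, and equal shares keep every miss large. A lone survivor buys near day $B/k$. Two inconsequential opening pledges make these strategies exact best responses. When much demand is guaranteed, a second construction buys almost immediately. $\square$

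**Example 2.** For $L=0$ and $U(t)=\min(n-1,\lceil B/t\rceil)$ the error is $n-1$, yet $\sigma$, and hence the price of stability, is $\Theta(\log n)$.

## 5 The Cube-Root Law

**Theorem 2.** *Let $B\ge(10n)^4$.*

*(a) Every forecast of error $\eta$ has $PoS\le\eta^{1/3}+9$.*

*(b) For $1\le\eta\le n-1$, the forecast $L=0$, $U=\eta$ has $PoS\ge\eta^{1/3}-4$.*

**Highlights of Proof Ideas.** A forecast that guarantees little demand has $U$ essentially bounded by $\eta$, which gives (a). For (b), a finer count of the near miss shows that stability requires $r\gtrsim B/s^2$ with leading constant 1. The rent of $\eta$ agents requires $\eta r\le sB$. Together these give $s^3\gtrsim\eta$. $\square$

## 6 Kantian Behavior

A Kantian agent [12] chooses the algorithm that it would like everyone to use. The question of Kantian equilibria for this game is raised in [1], following a model in [3]. We take the quantity being optimized to be the competitive ratio of the group. The *Kantian value* $K(L,U)$ is the infimum of $S(f,\dots,f)$ over algorithms $f$ with self-predictions.

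**Theorem 3.** *Let $B\ge(10n)^4$ and $a=\sqrt{H_{\eta+1}}$.*

*(a) Every forecast of error $\eta$ has $K\le a+3$.*

*(b) For $L=0$ and $U=\eta\ge1$ we have $|K-(1+a)|\le 2n^2/B$. The upper bound is attained by pledging $\min(B,\lfloor at\rfloor)$ on day $t$. The lower bound holds for all profiles, symmetric or not.*

**Highlights of Proof Ideas.** With linear pledges, $q$ agents buy near day $B/(aq)$. They pay at most $a$ times the demand so far, and the total rent is at most about $BH_{\eta+1}/a$. Conversely, the adversary removes each agent just before the remaining group may buy. This is the harmonic instance familiar from cost sharing [11]. $\square$

## 7 Tradeoffs between Individual and Social Guarantees

A non-strict equilibrium with predictions in [1] is any profile that meets prescribed bounds on robustness and consistency. The next result describes which such bounds are compatible with a given social ratio.

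**Theorem 4.** *Let $B\ge(10n)^4$, $L=0$ and $U=\eta\ge1$.*

*(a) For any profile, let $s=S(W)$, $\lambda=\max_i\lambda_i$ and $\mu=\max_i\mu_i$. Then*
$$\mu\cdot s\cdot\min(\lambda,s)\ \ge\ \frac{\eta+1}{5}.$$
*In particular $\lambda\ge\max\{\eta/(5s^2),\sqrt{\eta/(5s)}\}$.*

*(b) For every integer $s$ with $\sqrt{H_{\eta+1}}\le s\le\eta$, some predictionless profile has social ratio $O(s)$ and $\lambda=O(\eta/s^2+\sqrt{\eta/s})$. If $s\ge\eta^{1/3}$, it can be chosen stable.*

So even outside equilibrium, $\max(\mu,s)\ge(\eta/5)^{1/3}$. Pushing the group far below the cube root pushes some agent far above it, even when that agent predicts its own future correctly.

*Proof.* See the Appendix. $\square$

## 8 Limitations of our Study

We treat deterministic algorithms that observe neither departures nor past pledges. The lower bounds are not claimed for randomized or adaptive algorithms. We have not optimized the condition on $B$, which makes a day and a dollar negligible.

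The forecast is shared and its error margin is known. Nothing is guaranteed on inputs outside it. The social ratio is also a worst case over self-predictions, so it does not measure what correct self-predictions can achieve.

Finally, Theorems 1 and 2 concern the best *exact* equilibrium. Our constructions use inconsequential pledges, as the predictionless equilibria of [1] may. The profitable deviation in our lower bound may gain only a small factor, so that argument does not extend to approximate equilibria. For those, we prove only Theorem 4(a).

## 9 Conclusions and Open Problems

In the setting above, equilibria survive errors about the other agents, at a worst-case price of the cube root of the error. Commitment to a common algorithm reduces that price to the square root of a logarithm.

Do pure equilibria exist when agents hold different forecasts? How efficient can a strict equilibrium be when all self-predictions are correct, given a bound on its social ratio? It would also be interesting to know whether rebating excess pledges, or excluding agents who did not pledge, closes the gap between Theorems 2 and 3.

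## Appendix

Call an agent *present* if the license is bought while it is active. Suppose that $P_t\ge x$ on every day on which agent $i$ rents. Since $P_t\ge t-1$ for all $t$,
$$OPT_i\ge\begin{cases}\min(x,\tau,P_\tau)\ge\min(x,\tau-1)&\text{if $i$ is present,}\\ \min(x,T_i)&\text{otherwise.}\end{cases}\tag{1}$$

### A.1 Near misses

In this subsection $W$ is any profile such that $s=S(W)$ satisfies $s\le n$ and $\Lambda\le B/(4s)$. Note that $s\ge1$. Put $G=B/s-\Lambda$. Then
$$G\ge3\Lambda,\qquad G\ge\frac{3B}{4s}\ge75n\sqrt B .$$

A *coalition on day $t$* is a nonempty set $A$ of at most $U(t)+1$ agents, each with a self-prediction. It *wins* if its pledges on day $t$ total at least $B$. On a plausible input, any nonempty set of agents active on day $t$ is a coalition.

Given a coalition $A$ on day $t$ and $j\in A$, define the *padded input* as follows. List the agents other than $j$, starting with those of $A$.

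- On each day $v\le t$, the active agents are $j$ and the first $\max(|A|-1,L(v))$ listed agents.
- On each day $v>t$, they are the first $L(v)$ listed agents.

This input is plausible for $j$, and $\sum_iT_i\le|A|t+\Lambda$.

**Lemma 5.**

*(a) A coalition that wins on day $t$ has at least $G/t$ members.*

*(b) There is a first day $r$ on which some coalition wins. It satisfies $r\ge\max(n,4)$ and $\sum_{t\le r}(U(t)+1)\le sB$.*

*(c) Suppose that on an input plausible for $j$, with $T_j=\widehat T_j=\infty$, nothing is bought on days $1,\dots,t$. Then $\mu_j\ge(B+G-1)/P_t$, where $P_t$ refers to $j$.*

*Proof.* (a) On the padded input the license is bought, so $B\le s(|A|t+\Lambda)$.

(b) Keep one agent active forever, with exactly $U(t)$ others on each day $t$. The total cost is at most $sB$, so the license is bought and $r$ exists. By (a), $r\ge G/n\ge\max(n,4)$. Nothing is bought before day $r$ on a plausible input, so $\sum_{t<r}(U(t)+1)+B\le sB$. Now use $U(r)+1\le B$.

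(c) Change the input after day $t$ so that exactly $L(v)$ others remain on each day $v>t$. As $s$ is finite, the license is bought on some day $v>t$. By (a),
$$(L(v)+1)v\ge G\ge3\Lambda\ge3vL(v).$$
Hence $L(v)=0$ and $v\ge G$. So $j$ buys alone and pays at least $G-1+B$, while $OPT_j\le P_t$. $\square$

Put $u=U(r)+1$. Adding members to a winning coalition gives one of size $u$, so $ur\ge G$.

**Lemma 6.** *Let $k\ge\max(3,L(r)+2)$ be a real number such that every coalition winning on day $r$ has at least $k$ members. Put*
$$m=r+\frac{2s}{u}\min(B,ur+\Lambda)+\frac{B}{k-2}.$$
*Then there are an agent $j$, self-predictions, and an input plausible for $j$ with $T_j=\widehat T_j=\infty$, such that nothing is bought on days $1,\dots,r$ and $j$ has $P_r\le m$.*

*Proof.* Take a coalition $A$ of size $u$ that wins on day $r$, with pledges $a_i$. Let $b_i=f_i(r,\infty)$ and $Z=s\min(B,ur+\Lambda)$.

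On the padded input exactly the members of $A$ are active on day $r$, and they buy on that day. Hence $B\le\sum_Aa_i\le Z$. Likewise $\sum_Ab_i\le Z$: either this sum is below $B$, or the same argument applies with all self-predictions equal to $\infty$. So some $j\in A$ has $a_j+b_j\le2Z/u$.

Give $j$ the self-prediction $\infty$, and let the other members keep their pledges $a_i$. Start with $Q=A\setminus\{j\}$. While $b_j+\sum_Qa_i\ge B$, delete from $Q$ a member with the smallest pledge. The process ends with $b_j+\sum_Qa_i<B$, because $j$ does not win alone. Let $p=B-\sum_Qa_i$.

If nobody was deleted, then $p\le a_j$ and $|Q|=U(r)$. Otherwise let $q$ be the last agent deleted. The coalition $Q\cup\{q,j\}$ wins, so $|Q|\ge k-2\ge L(r)$. Moreover
$$a_q\le\frac1{|Q|}\sum_Qa_i\le\frac B{k-2},\qquad p\le b_j+a_q.$$

In both cases $|Q|\ge L(r)$ and $p\le 2Z/u+B/(k-2)$. Take the padded input of $Q\cup\{j\}$ on day $r$, and set $T_j=\infty$. On day $r$ the other active agents are exactly those of $Q$. So nothing is bought by then, and $P_r=r-1+p\le m$. $\square$

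**Lemma 7.** *In the setting of Lemma 6, if $m^2\le(r-1)B$ and $m\le G-2\sqrt B$, then $W$ is not stable.*

*Proof.* Let $j$ be the agent of Lemma 6. Consider its value $P_r$ in that lemma, together with all its values $P_t$ for $t<r$, over inputs plausible for $j$ and all self-predictions. Let $D$ be the least of these integers. The others cannot buy by themselves before day $r$, so $1\le D\le\min(m,B)$. By Lemma 5(c),
$$D\mu_j\ge B+G-1.\tag{2}$$

Put $(x,\rho)=(D,r)$ if $D\ge\sqrt B$, and $(x,\rho)=(D+1,1)$ otherwise. Let $j$ switch to the predictionless algorithm $g$ that pledges $B$ on day $x$, pledges $x$ on the days $\rho\le t<x$, and pledges nothing on other days.

Fix an input plausible for $j$. If $j$ rents on day $t$, then $t<x$ and $P_t\ge x$. The latter holds by the choice of $D$ when $t<\rho$, and because the pledge $x$ was insufficient when $t\ge\rho$. By (1), the ratio of $j$ is 1 if it is not present.

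If $j$ is present, then $\tau\le x$ and $OPT_j\ge\max(\tau-1,1)$, using (1) and $p_1\ge1$. Also $\tau=x$ or $\tau\ge\rho$, since the others cannot buy by themselves before day $r$. Therefore the robustness of $g$ is at most
$$c=1+\max\Big\{\frac B{x-1},\ \frac{x}{\max(\rho-1,1)}\Big\}.$$

If $D<\sqrt B$, then
$$Dc=\max(D+B,\,D^2+2D)<B+2\sqrt B<B+G-1.$$
If $D\ge\sqrt B$, then $B/(D-1)\le\sqrt B+2$ and $D^2/(r-1)\le B$, so
$$Dc\le B+m+\sqrt B+2<B+G-1.$$
By (2), $c<\mu_j\le\lambda_j$ in both cases. So $g$ strictly improves both the robustness and the consistency of $j$. $\square$

### A.2 Two families of equilibria

Let $2\le M\le B$. A predictionless profile *bluffs at level $M$* if its only pledges on the first two days are $B-M$ by agent 1 on day 1, and $B-M+1$ by agent 2 on day 2. Nothing is bought on these days, and every agent has $P_1,P_2\ge M$.

The *test input* of agent $i$ fixes the active times of the others. List them with agent 1 first, or agent 2 first if $i=1$. The first $\max(1,L(t))$ of them are active on days $t\le2$, and the first $L(t)$ on later days. This is plausible for $i$ because $U(2)\ge1$. On it, $\min(P_1,P_2)=M$.

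**Lemma 8.** *Let a predictionless profile bluff at level $M$. Suppose that for each $i$ there is $C_i<M^2/2$ such that, with $c_i=C_i/M$:*

*(i) $\lambda_i\le c_i$;*

*(ii) on the test input of $i$, every day $t\ge3$ has $P_t\ge C_i$ or $P_t>c_it$.*

*Then the profile is an equilibrium of both kinds.*

*Proof.* Condition (ii) also holds for $t\le2$, as $P_t\ge M>2c_i$. Let $g$ be any algorithm for $i$ with robustness at most $c_i$. Run it on the test input with $T_i=\widehat T_i=\infty$. The license must be bought on some day $\tau$, and $i$ pays at least $P_\tau$.

If $P_\tau>c_i\tau$, then changing $T_i$ to $\tau$, with the same self-prediction, gives a ratio above $c_i$. So $P_\tau\ge C_i$. As $OPT_i\le M$, the consistency of $g$ is at least $c_i$.

Thus every algorithm with robustness at most $c_i$, including the prescribed one, has robustness and consistency exactly $c_i$. $\square$

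For $2\le q\le2n$, a *roll call with quorum $q$ ending on day $d$* has each agent $j$ pledge $\lceil B/q\rceil$ on days $d-n+j,\dots,d$. Any $q$ such pledges reach $B$, while $q-1$ of them fall short by at least $B/q-q>0$. At most one new pledger joins per day. Hence:

- **(R1)** A purchase during the call costs at most $B+q$ in total.
- **(R2)** An agent who rents on a day of the call has $p_t\ge B/q-q$.
- **(R3)** If the call fails, at most $q-1$ agents remain active.

**Proposition 9.** *Let $4\le k\le 2n$ be an integer with $\Lambda<\lfloor B/k\rfloor-n$. There is a predictionless equilibrium of both kinds with all $\lambda_i\le k+2$ and*
$$S(W)\le\max\Big\{k+2,\ 3+\frac1B\sum_{t\le B/(k-1)^2}U(t)\Big\}.$$

*Proof.* Put $M=\lfloor B/k\rfloor$, $R=\lfloor B/(k-1)^2\rfloor$, $C=M-1+B$ and $c=C/M=1+(B-1)/M$. From $k\ge4$ and $B/k^3\ge1250n$ we get
$$R-n\ge\frac B{k(k-1)}\ge\frac B{k^2}+k,\qquad R<M-n,\qquad \frac BM\le\min(k+1,\,1.01k),\tag{3}$$
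as well as $M\ge10(n+1)$ and $C<M^2/2$. The profile has four disjoint stages, and no other pledges:

1. bluffs at level $M$;
2. a roll call with quorum $k$ ending on day $R$;
3. a roll call with quorum 2 ending on day $M-1$;
4. a pledge of $B$ by everyone on day $M$.

Every pledge on a roll-call day $t$ is at most $(c-1)(t-1)$. For the first call, (3) gives
$$(c-1)(t-1)\ge(k-k/B)(B/k^2+1)\ge B/k+1.$$
For the second, $t-1\ge0.9M$ gives $(c-1)(t-1)\ge0.9(B-1)\ge\lceil B/2\rceil$.

*Condition (i).* If $i$ rents on day $t$, then $t<M$ and $P_t\ge M$. During the calls this follows from (R2) and (3). By (1), the ratio of $i$ is 1 if it is not present, and at most $c$ if it is present at a purchase during a call. If it is present on day $\tau=M$, then it is alone by (R3). It pays $P_M=C$, and $OPT_i\ge M$ by (1). So $\lambda_i\le c\le k+2$.

*Condition (ii).* Since $tL(t)\le\Lambda<M-n$, we have $L(t)=0$ for $t\ge M-n$. So on the test input $p_t=B$ on all days $t\ge3$ outside the first call. For such days, $P_t\ge C$ if $t\ge M$, and $P_t/t=1+(B-1)/t>c$ if $t<M$.

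During the first call, (3) gives $L(t)\le\Lambda/t<k-1$. Thus at most $k-2$ others pledge, and
$$p_t-1\ge\frac{2B}k-k>\frac{1.8B}k\ge\frac{1.01kB}{(k-1)^2}\ge(c-1)t,$$
where we used $k^2/(k-1)^2\le16/9$. Hence $P_t>ct$, and Lemma 8 applies.

*Social ratio.* A pledge paid on day $\tau$ is at most $(B/M)\tau\le(k+1)\tau$. So the total cost is at most $(k+2)\sum_iT_i$.

By (R3), the total rent is also at most
$$\sum_{t\le R}(U(t)+1)+(k-1)M\le\sum_{t\le R}U(t)+B.$$
By (R1) and (R3), the purchase costs at most $2B$. Use the first bound on the total cost when $\sum_iT_i\le B$, and the second otherwise. $\square$

**Proposition 10.** *If $\Lambda\ge B/(3n)$, there is a predictionless equilibrium of both kinds with $S(W)\le3+\max(1,B/\Lambda)$.*

*Proof.* If $L(t)=0$ then $\Lambda<nt$. So $L(t)\ge1$ for $t\le B/(3n^2)$, and in particular for $t\le3\sqrt B$. Split the $n^2$ days after day $\lceil2\sqrt B\rceil$ into $n$ blocks of $n$ consecutive days. As $L$ drops fewer than $n$ times, it has a constant value $\ell\ge1$ on some block $\{M+1,\dots,M+n\}$. Here $2\sqrt B\le M$ and $M+n\le3\sqrt B$.

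Put $d=M+n-\ell$ and $w=\lceil B/(\ell+1)\rceil$. Let $w_1=B-\ell w$, and $w_i=w$ for $i\ne1$. Any $\ell+1$ of these shares total at least $B$. The size of $B$ gives
$$\Big\lceil\frac B{\ell+2}\Big\rceil\le w_1\le w,\qquad B-\ell\Big\lceil\frac B{\ell+2}\Big\rceil\ge w+n.\tag{4}$$

On a *$q$-day* everyone pledges $\lceil B/q\rceil$. The profile has the following pledges, and no others:

1. bluffs at level $M$;
2. $q$-days for $q=n,n-1,\dots,\ell+1$ on days $M+1,\dots,d$, except that agent 1 pledges $w_1$ on day $d$;
3. $q$-days for $q=\ell,\dots,1$ on consecutive days starting with day $d+w$.

Put $C_i=d-1+w_i$, so that $M\le C_i\le B<M^2/2$.

*Condition (i).* On an input plausible for $i$, if $T_i\ge d$ then the license is bought by day $d$. By (4), $i$ therefore never pays more than $C_i$. Every day has $P_t\ge M$. So the ratio of $i$ is 1 if $T_i\le M$, and at most $C_i/M$ otherwise.

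*Condition (ii).* Days without pledges have $P_t\ge B\ge C_i$. For $M<t<d$ exactly $\ell$ others are active, so (4) gives $P_t\ge M+w+n\ge C_i$. On day $d$ the $\ell$ others include agent 1 whenever $i\ne1$, so $p_d=w_i$ and $P_d=C_i$. For $t\ge d+w$ we have $P_t\ge t-1\ge C_i$. Lemma 8 applies.

*Social ratio.* If a $q$-day is reached without a purchase, then at most $q$ agents are active. So a purchase costs at most $B+n$, and the total rent is at most $nd+\ell(w+\ell)\le2B$. The rent is also at most $\sum_iT_i$, hence at most twice the optimum. Plausible inputs have $\sum_iT_i\ge\Lambda$, so
$$S(W)\le2+\frac{B+n}{\min(B,\Lambda)}\le3+\max(1,B/\Lambda).\qquad\square$$

### A.3 Proof of Theorem 1

(a) Let $k=\sigma+3\le2n$. If $\Lambda<\lfloor B/k\rfloor-n$, then $\Phi=\sigma$ and Proposition 9 gives $S(W)\le\sigma+5$. Otherwise $\Lambda\ge B/(k+1)\ge B/(3n)$, and Proposition 10 gives
$$S(W)\le\min(\sigma+7,\ 4+B/\Lambda)\le\Phi+7.$$

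(b) Let $W$ be stable and $s=S(W)$. If $s>n$ then $s>\Phi$. If $\Lambda>B/(4s)$ then $\Phi<1+4s\le5s$. So we may assume the hypotheses of Section A.1.

Suppose that $r\le B/(7s)^2$. Then $k=G/r$ satisfies $k\ge36$ and $k\ge3\Lambda/r\ge3L(r)$. By Lemma 5(a), Lemma 6 applies with this $k$. From $ur\ge G\ge3\Lambda$ and $B/k\le4sr/3$ we get
$$m\le r+\tfrac83sr+2sr\le6sr.$$
Hence $m^2\le\frac{36}{49}rB\le(r-1)B$, and $m\le6B/(49s)\le G/2\le G-2\sqrt B$. This contradicts Lemma 7.

So $r>B/(7s)^2$. Lemma 5(b) now gives $\sum_{t\le B/(7s)^2}U(t)\le sB$, whence $\Phi\le\sigma\le\lceil7s\rceil\le8s$. $\square$

### A.4 Proof of Theorem 2

(a) Let $x=\eta^{1/3}+1$, so that $x^3\ge x+\eta$. If $\Lambda\ge B/x$ then $\Phi\le x+1$. Otherwise
$$\sum_{t\le B/x^2}U(t)\le\Lambda+\frac{\eta B}{x^2}\le\frac{(x+\eta)B}{x^2}\le xB,$$
so $\Phi\le\sigma\le\lceil x\rceil\le x+1$. Apply Theorem 1(a).

(b) Here $u=\eta+1$ and $\Lambda=0$. Suppose that a stable profile has social ratio $s$ with $(s+4)^3\le u$. Section A.1 applies, with $G=B/s$. Put $y=ur/B$. By Lemma 5(b), $0<y\le s$.

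Apply Lemma 6 with $k=B/(sr)=u/(sy)\ge u/s^2\ge s+2$. Then
$$\frac B{k-2}=sr+\frac{2sr}{k-2}\le(s+2)r,$$
so $m\le r\,\big(s+3+2s\min(1,1/y)\big)$. Equivalently,
$$m^2\le\frac{\varphi(y)^2}u\,rB,\qquad\text{where }\varphi(y)=\sqrt y\,\big(s+3+2s\min(1,1/y)\big).$$

The function $\varphi$ increases on $(0,1]$ and is convex in $\sqrt y$ on $[1,s]$. Therefore
$$\varphi(y)^2\le\max\{9(s+1)^2,\ s(s+5)^2\}\le(s+4)^3-1\le u-1.$$
As $r\ge n\ge u$, we obtain $m^2\le(r-1)B$.

Moreover $m\le\sqrt{rB}\le B\sqrt{s/u}\le B/(s+4)$, so
$$G-m\ge\frac{4B}{s(s+4)}\ge\frac{4B}n\ge2\sqrt B.$$
This contradicts Lemma 7. Hence every stable profile has $s>u^{1/3}-4$. $\square$

### A.5 Proof of Theorem 3

*Upper bounds.* Note that $1\le a\le\sqrt n$. Let everyone pledge $\min(B,\lfloor at\rfloor)$ on day $t$. The total cost is at most $(1+a)\sum_iT_i$. Pledges grow by at most $a+1$ per day, so a purchase costs at most $B+n(a+1)$.

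If at least $q$ agents rent on day $t$, then $\lfloor at\rfloor<B/q$, and so $t<(B/q+1)/a$. At most $L(t)+\eta+1$ agents are active on day $t$. The total rent is therefore at most
$$\Lambda+\sum_{q=1}^{\eta+1}\frac{B/q+1}a\le\Lambda+aB+n.$$
Thus $S\le1+a+(\Lambda+2n^2)/B$. This proves the upper bound in (b), and also (a) when $\Lambda\le B/a$.

If $\Lambda>B/a$, use $q$-days for $q=n,\dots,1$ on days $1,\dots,n$. The total cost is at most $n^2+B+n$ and the optimum is at least $B/a$. So $S\le a+1$.

*Lower bound in (b).* Take any profile with finite social ratio $s$, and fix all self-predictions. Suppose that a set of $q\le\eta+1$ agents first wins on day $t$. Make exactly these agents active, through day $t$. Then $q(t-1)+B\le sqt$. So $z=s-1$ is positive, and $t\ge\theta/q$ where $\theta=(B-n)/z$.

Now let $T_1=\infty$, let $T_q=\lceil\theta/q\rceil-1$ for $2\le q\le\eta+1$, and let all other active times be 0. If exactly $q\ge2$ agents are active on day $t$, then $t<\theta/q$ and they do not buy. So agent 1 buys alone, no earlier than day $\theta$. Hence
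$$sB\ge B+\theta H_{\eta+1}-n.$$
This rearranges to $z^2+zn/B\ge a^2(1-n/B)$. It follows that $z+n/B\ge a(1-n/B)$, and so $z\ge a-2n^2/B$. $\square$

### A.6 Proof of Theorem 4

(a) The claim is trivial if $s>n$. Otherwise Section A.1 applies, with $u=\eta+1$ and $r\le sB/u$. Put $\nu=\min(\lambda,s)\ge1$.

Consider a coalition that wins on day $r$. Since $L=0$, its padded input is plausible for each member, and each member has $OPT_i\le r$. So each pledge is at most $\lambda r$. Together with Lemma 5(a), this shows that the coalition has at least $B/(\nu r)$ members, which is at least $k=u/(\nu s)$.

If $k<4$, then $u<4\nu s$ and we are done. Otherwise Lemma 6 gives
$$m\le\frac{sB}u+\frac{2sB}u+\frac{2\nu sB}u\le\frac{5\nu sB}u.$$
By Lemma 5(c), $\mu\ge B/m\ge u/(5\nu s)$.

(b) If $s^3\ge\eta$, apply Proposition 9 with $k=\lceil\sqrt{\eta/s}\rceil+3$. The resulting equilibrium has $\lambda=O(\sqrt{\eta/s})$ and social ratio at most $\max(k+2,\,3+s)=O(s)$.

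Now let $s^3<\eta$, and note that $s\ge2$. Put $k=\lceil\eta/s^2\rceil\ge s$ and $d=\lceil sB/\eta\rceil+n<B$. Hold a roll call with quorum $k$ ending on day $d$. On each day $t>d$, let everyone pledge $\min(B,st)$. Every pledge on day $t$ is at most $st$, and every pledge after day $d$ is at least $B/k$.

An agent active on day $B$ pledges $B$, so no agent pays more than $2B$. By (R2) and $d-n\ge k$, we have $P_t\ge B/k$ whenever the agent rents. So (1) gives
$$\lambda\le\max(2k,\,1+2s)=O(\eta/s^2).$$

The total cost is at most $(1+s)\sum_iT_i$, so it remains to bound it by $O(sB)$. The rent through day $d$ is at most $(\eta+1)d=O(sB)$. Afterwards, $q$ agents can rent on day $t$ only if $t<B/(qs)$. So the later rent is at most $BH_{\eta+1}/s\le sB$.

Finally, a purchase costs at most $B+k$ during the call, by (R1). It costs at most $(k-1)s(d+1)\le2B$ on day $d+1$, by (R3), and at most $B+ns$ on any later day. Hence the social ratio is $O(s)$. $\square$
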